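\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{threeparttable}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Sample Complexity Bounds for Mean Estimation\\ along Every Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning procedures estimate the mean of an unknown function from its values along one trajectory of a Markov chain. The plain average needs $\mathcal O(\tmix\epsilon^{-2})$ samples, where $\tmix$ is the mixing time. When the chain is known, the samples can be reweighted, and it has been open how much this can gain. This paper determines the minimax sample complexity for every finite irreducible chain and every target distribution, up to one logarithmic factor. For functions with unit second moment, the number of samples needed for accuracy $\epsilon$ is the largest hitting time of a set of mass $\Theta(\epsilon^2)$, within a factor $\mathcal O(\log(1/\epsilon))$. This factor cannot be removed in general. The result needs no reversibility and no smoothness, and its constants do not depend on the number of states. We give an analogous characterization for bounded functions. For transitive reversible chains, the complexity is, up to a logarithmic factor in each direction, $\tmix$ plus the sum of the $\epsilon^{-2}$ largest relaxation times. These results answer, for Markovian sampling, the question of Chen, Valiant and Valiant (2020) of which properties of a sampling process govern its worst-case error. We also prove their conjecture that, for every sampling process, weighted sums are within a constant factor of the best estimator. The factor is at most $\pi/2$.
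\end{abstract}

\section{Introduction}

Suppose that an unknown function $f$ on a set $V$ can be observed only at the states $X_1,\dots,X_T$ visited by a Markov chain, and that we want its mean $\mu(f)$ under a target distribution $\mu$. In policy evaluation, $f$ is a reward, the chain is generated by a behavior policy, and $\mu$ is the occupancy measure of the policy being evaluated. In decentralized learning, a token walks on a network and collects local gradients \citep{even2023}. In network surveys, each respondent refers the next one.

When $\mu$ is the stationary distribution, the usual estimator is the average of the observed values. For bounded $f$, its mean squared error is $\mathcal O(\tmix/T)$ \citep{aldous1987,paulin2015}, and it is asymptotically efficient if nothing is known about the chain \citep{greenwood1995}. If the sampling mechanism is known, one can do better by giving less weight to regions that happened to be visited too often. \citet{chen2020} formalized this setting: the law of the sample is known, the values of $f$ are arbitrary, and an estimator is judged by its worst-case expected error. They showed that a semidefinite program finds nearly the best \emph{linear} estimator, that is, a weighted sum of the observed values whose weights depend only on the sampled states.

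Their work left two basic questions open. First, the program gives a number for each instance, but no rate. \citet[Section 1.3]{chen2020} asked for interpretable properties of the sampling process that decide whether a small error is possible, and raised sampling over networks as a particular case. There is an obvious obstruction: a set of mass $\epsilon^2$ that the sample misses can hide a change of $\epsilon$ in the mean of a function with unit second moment. However, visiting each such set once appears much weaker than estimating every mean.

\begin{itemize}
\item We show that for a Markov chain this is the {\bf only} obstruction. Let $h_2(p)$ be the largest expected hitting time of a set of $\mu$-mass at least $p$. For {\bf every} finite irreducible chain and every $\mu$, the sample complexity lies between $\frac12h_2(3\epsilon^2)$ and $\mathcal O(h_2(\epsilon^2/10)\log(1/\epsilon))$. A related quantity $h_\infty$ plays the same role for bounded functions. The gain over averaging can be polynomial. On the three-dimensional torus, for example, $\epsilon^{-2}$ improves to $\epsilon^{-2/3}$ up to a logarithm, with no regularity assumption on $f$. Table~\ref{tab:results} summarizes the bounds.
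\end{itemize}

Second, their guarantee is relative to linear estimators, which they showed are not always optimal. They conjectured that the gap to arbitrary estimators is bounded by a small constant.

\begin{itemize}
\item We prove this conjecture, with constant $\pi/2$, for {\bf all} sampling processes, Markovian or not.
\end{itemize}

\begin{table}[t]
\centering
\caption{Sample complexity of mean estimation along one trajectory}\label{tab:results}
\small
\renewcommand{\arraystretch}{1.3}
\begin{threeparttable}
\begin{tabular}{|c|c|c|c|}
\hline
Functions & Reference & Upper bound\tnote{1} & Lower bound for the same chain\\
\hline\hline
$|f|\le1$ & Plain average \citep{paulin2015}\tnote{2} & $\mathcal O(\tmix\epsilon^{-2})$ & --\\
\hline
$\mu(f^2)\le1$ & Visiting all states \citep{levin2017}\tnote{3} & $\mathcal O(t_{\max}\log(|V|/\epsilon))$ & --\\
\hline
$\mu(f^2)\le1$ & {\bf This paper} (Theorem~\ref{thm:l2}) & $\mathcal O(h_2(\epsilon^2/10)\log(1/\epsilon))$ & $h_2(3\epsilon^2)/2$\\
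\hline
$|f|\le1$ & {\bf This paper} (Theorem~\ref{thm:bounded}) & $\mathcal O(h_\infty(\epsilon^2/60)\log(1/\epsilon))$ & $h_\infty(13\epsilon^2)/4$\\
\hline
\end{tabular}
\begin{tablenotes}
\item[1] Number of samples for mean squared error $\epsilon^2$ from the worst initial state.
\item[2] This row requires $\mu$ to be the stationary distribution, but does not require the chain to be known.
\item[3] Here $t_{\max}$ is the largest expected hitting time of a single state.
\end{tablenotes}
\end{threeparttable}
\end{table}

The upper bound has two steps. We first split the sampling error of one block of the trajectory into two parts. One part is small against every test function. The other can be large, but has bounded variance at each state. The existence of this splitting is the main technical result. By duality, it reduces to a bound on nearest-neighbor distances in a Euclidean embedding of the states. We prove that bound by writing the embedded trajectory as the sum of a forward and a backward martingale. In the second step, each mini-batch of blocks estimates and cancels the large part left by the previous mini-batch, so that this part decays geometrically.

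\subsection{Related Work}

\textbf{Worst-case estimation from random samples.} The closest work is \citet{chen2020}, who call linear estimators semilinear. \citet{browncohen2021} gave faster algorithms, treated $\ell_2$-bounded data, and proved constant lower bounds for certain sampling distributions. For referral sampling on trees, \citet{roch2018} showed that generalized least squares can improve on averaging. None of these works determines the minimax rate for a given chain.

\textbf{Averaging and reweighting Markovian samples.} Lower bounds in terms of mixing or hitting times are known for averaging on unknown graphs \citep{chierichetti2018} and for optimization with Markovian samples \citep{even2023,sun2025}. Reweighting is known to beat the Monte Carlo rate for sufficiently regular integrands \citep{oates2017,liu2017,azais2018}. In our setting $f$ is arbitrary, and the gain comes from the geometry of the chain.

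\textbf{Hitting times of sets.} \citet{peres2015} and \citet{oliveira2012} showed that the mixing time of a lazy reversible chain is comparable to the hitting time of sets of constant mass. \citet{griffiths2014} related the hitting times of sets of different masses. Theorem~\ref{thm:l2} gives these hitting times a statistical meaning at every mass.

\textbf{Proof techniques.} Lemma~\ref{lem:martin} is the Martin capacity argument of \citet{bpp1995}. Lemma~\ref{lem:fb} is a nonreversible analogue of the decomposition of \citet{lyons1988}. Lemma~\ref{lem:width} adapts the counting of martingale jumps \citep{pisier1988} and uses a weak form of a bound on the Wills functional \citep{vitale1996}. Rounding an embedding to small sets with Gaussian randomness is familiar from higher-order Cheeger inequalities \citep{louis2012,lee2014}. Estimating successive residuals goes back to \citet{halton1962}. We take consecutive mini-batches from one path and bound their second moments conditionally on the past, as in \citet[Lemma 2]{xu2020}. The constant $\pi/2$ comes from the Gaussian sign identity behind the positive semidefinite Grothendieck inequality \citep{rietz1974}.

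\section{Problem Formulation and Preliminaries}

Throughout, $c,C,C_0$ are positive universal constants, $|\cdot|$ is the Euclidean norm on vectors, and $\mu(f)=\sum_x\mu(x)f(x)$.

\subsection{Mean Estimation under Markovian Sampling}

Let $P$ be a transition matrix on $V$ and let $\mu$ be a probability distribution on $V$. We write $\Pb_x$ and $\E_x$ for the chain $(X_t)_{t\ge1}$ with $X_1=x$. An estimator $\hat\theta$ is a possibly randomized function of $(X_t,f(X_t))_{t\le T}$. Define the minimax risks
\[
R_2(T)=\inf_{\hat\theta}\max_{x\in V}\sup_{\mu(f^2)\le1}\E_x\big(\hat\theta-\mu(f)\big)^2,\qquad
R_\infty(T)=\inf_{\hat\theta}\max_{x\in V}\sup_{|f|\le1}\E_x\big(\hat\theta-\mu(f)\big)^2 .
\]
For $q\in\{2,\infty\}$, the sample complexity is $T_q(\epsilon)=\min\{T\ge1:R_q(T)\le\epsilon^2\}$. Clearly $T_\infty(\epsilon)\le T_2(\epsilon)$.

\subsection{Hitting Profiles}

For $S\subseteq V$, let $\tau_S=\min\{t\ge1:X_t\in S\}$ and $H(S)=\max_x\E_x\tau_S$, with $H(\emptyset)=\infty$. The first profile is
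\[
h_2(p)=\max\{H(S):\mu(S)\ge p\}.
\]
For the second, let $\mathcal S_t=\{S\subseteq V:H(S)>t\}$. Given a probability distribution $\beta$ on $\mathcal S_t$, let $q_\beta(x)=\sum_{S\ni x}\beta(S)$. Define
\[
u(t)=\max_\beta\Big(\sum_x\mu(x)\sqrt{q_\beta(x)}\Big)^2,\qquad h_\infty(p)=\min\{t\ge1:u(t)\le p\}.
\]
The minimum is over real $t$. It exists because $u$ is a nonincreasing, right-continuous step function that eventually vanishes. A single set of mass $p$ in $\mathcal S_t$ gives $u(t)\ge p^2$. A family of such sets that covers $V$ evenly gives $u(t)\ge p$.

\subsection{Reweighted Mini-batch Estimator}\label{sec:alg}

{\bf Blocks:} A \emph{block} with initial distribution $\alpha$ and parameter $\gamma\in(0,1)$ is a path $Y_0,\dots,Y_\zeta$ of the chain, where $Y_0\sim\alpha$ and, independently of the chain, $\Pb(\zeta=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Let $N(y)$ be the number of visits of the block to $y$, and put
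\[
G=\sum_{t\ge0}\gamma^tP^t,\qquad n(y)=\E N(y)=(\alpha G)(y),\qquad \xi(y)=\frac{N(y)}{n(y)},\qquad \capa(S)=\Pb(\text{the block visits }S).
\]
The random function $\xi$ has mean one and vanishes at unvisited states. Hence $\mu(\xi f)$ is an observable and unbiased estimate of $\mu(f)$.

{\bf Reweighting:} For each state $x$, Proposition~\ref{prop:split} below, applied to a block started at $x$, provides a small set $E_x$ and a stochastic matrix $\Lambda_x$. These depend only on $P$, $\mu$, $x$ and an accuracy parameter $p$. States in $E_x$ are ignored, and $\Lambda_x\xi$ serves as a smoothed version of $\xi$. Algorithm~\ref{alg} maintains a residual $r_j:V\to\R$, and stage $j$ estimates $\mu(r_jf)$. The next residual is the smoothed error of that stage. The final weight $w$ vanishes at unvisited states and does not depend on $f$, so the estimator is linear.

\begin{algorithm}[t]
\caption{Reweighted mini-batch estimator (products of functions are pointwise)}\label{alg}
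\begin{algorithmic}[1]
\STATE {\bfseries Input:} $P$, $\mu$, accuracy parameter $p$, batch sizes $B_1,\dots,B_J$, budget $T$
\STATE {\bfseries Initialize:} $\gamma=1-1/(2h_2(p))$, $r_1\equiv1$, $w\equiv0$
\FOR{$j=1,\dots,J$}
\FOR{$i=1,\dots,B_j$}
\STATE Read a block starting at the next unread state $x$ of the trajectory, and form its $\xi$
\STATE $\xi_{j,i}=\xi$, \quad $\ell_{j,i}=\Lambda_x\xi$, \quad $\chi_{j,i}=\one_{V\setminus E_x}$
\ENDFOR
\STATE $w\leftarrow w+r_j\cdot\frac1{B_j}\sum_{i}\chi_{j,i}\,\xi_{j,i}$
\STATE $r_{j+1}=r_j\cdot\frac1{B_j}\sum_{i}\chi_{j,i}\,(1-\ell_{j,i})$
\ENDFOR
\STATE {\bfseries Output:} $\hat\theta=\mu(wf)$, or $\hat\theta=0$ if the blocks are not complete after $T$ samples
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions}

\begin{assumption}\label{ass}
The set $V$ is finite, $P$ is irreducible, and the estimator may depend on $P$ and $\mu$.
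\end{assumption}

Irreducibility gives $n(y)>0$ for all $y$. The chain may be periodic or nonreversible, and $\mu$ need not be stationary. As in \citet{chen2020}, the sampling law is known and the values of $f$ are observed without noise.

\section{Main Results}

We start with the splitting of one block. We then give the sample complexity for the two function classes, and finally consider sampling processes that are not Markov chains. All proofs are in the supplementary materials.

\subsection{Analysis of a Single Block}

\begin{proposition}\label{prop:split}
Let Assumption~\ref{ass} hold and let $p\in(0,1/4]$. Consider a block with any initial distribution and $\gamma=1-1/(2h_2(p))$. There are a set $E$ with $\mu(E)<p$ and a stochastic matrix $\Lambda$ such that $\ell=\Lambda\xi$ satisfies
\begin{align}
\E\,\ell(x)^2&\le4&&\text{for every }x\in V,\label{eq:split1}\\
\E\big[\mu\big((\xi-\ell)f\big)^2\big]&\le C_0\,p\log(1/p)\,\mu(f^2)&&\text{for every $f$ that vanishes on $E$}.\label{eq:split2}
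\end{align}
Here $C_0\ge1$ is a universal constant.
\end{proposition}

Outside $E$, the error $\xi-1$ is therefore the sum of $\xi-\ell$, which is already nearly small enough, and $\ell-1$, which has mean zero and variance at most $3$ at each state. The second part is known to the estimator, so later blocks can correct for it.

\subsection{Sample Complexity for Square-Integrable Functions}

Theorem~\ref{thm:l2full} in Appendix~\ref{app:l2} gives the batch sizes behind the following statement.

\begin{theorem}\label{thm:l2}
Under Assumption~\ref{ass}, for every $\epsilon\in(0,1/2]$,
\[
\tfrac12\,h_2(3\epsilon^2)\;\le\;T_2(\epsilon)\;\le\;C\,h_2(\epsilon^2/10)\log(1/\epsilon).
\]
The upper bound is attained by Algorithm~\ref{alg}.
\end{theorem}

Neither side can be improved in general. For independent uniform samples from a large set, $T_2(\epsilon)$ and $h_2(3\epsilon^2)$ are both of order $\epsilon^{-2}$. For independent uniform samples from two states, $h_2\le3$, while \eqref{eq:twopoint} below gives $R_2(T)\ge2^{-T}$ and hence $T_2(\epsilon)\ge2\log_2(1/\epsilon)$. Since the weights do not depend on $f$, the upper bound also holds for vector-valued $f$ with $\mu(|f|^2)\le1$, in any dimension.

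{\bf Comparison with existing results for averaging:} When $\mu$ is stationary, $h_2(p)\le h_2(1/2)/p$ for $p<1/2$ \citep{griffiths2014}, and $h_2(1/2)=\mathcal O(\tmix)$. Theorem~\ref{thm:l2} thus recovers the bound $\mathcal O(\tmix\epsilon^{-2})$ up to a logarithm. It also shows that this bound is nearly optimal only for chains on which some set of mass about $\epsilon^2$ takes nearly $\tmix\epsilon^{-2}$ steps to hit.

\subsection{Sample Complexity for Bounded Functions}

\begin{theorem}\label{thm:bounded}
Under Assumption~\ref{ass}, for every $\epsilon\in(0,1/2]$,
\[
\tfrac14\,h_\infty(13\epsilon^2)\;\le\;T_\infty(\epsilon)\;\le\;C\,h_\infty(\epsilon^2/60)\log(1/\epsilon).
\]
The upper bound is attained by a linear estimator.
\end{theorem}

For symmetric chains the answer has a spectral form. Call $P$ \emph{lazy} if $P(x,x)\ge1/2$ for all $x$, and \emph{transitive} if the permutations of $V$ that preserve $P$ act transitively. For reversible $P$ with eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$, the relaxation times are $t_i=1/(1-\lambda_i)$ for $i\ge1$.

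\begin{corollary}\label{cor:spectral}
Let Assumption~\ref{ass} hold, with $P$ lazy, reversible and transitive, and $\mu$ uniform. Let $\epsilon\le1/8$, suppose that $k=\lfloor\epsilon^{-2}\rfloor<|V|$, and put $\Sigma_k=t_1+\dots+t_k$. Then
\[
c\Big(\tmix+\frac{\Sigma_k}{\log k}\Big)\le T_\infty(\epsilon)\le T_2(\epsilon)\le C(\tmix+\Sigma_k)\log k .
\]
\end{corollary}

{\bf Comparison with existing spectral bounds:} The plain average needs order $kt_1$ samples on the first nontrivial eigenfunction. Reweighting replaces $k$ copies of the largest relaxation time by the sum of the $k$ largest. For the lazy walk on the torus $\mathbb Z_m^d$ with $d$ fixed, $\tmix=\Theta(m^2)$ and $t_i=\Theta(m^2i^{-2/d})$. For $\epsilon^{-2}<m^d$, the sample complexity is therefore $m^2\epsilon^{-2+4/d}$ when $d\ge3$ and $m^2$ when $d\le2$, up to powers of $\log(1/\epsilon)$. The plain average needs order $m^2\epsilon^{-2}$ samples in every dimension.

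\subsection{General Sampling Processes}

In the model of \citet{chen2020}, a pair $(A,b)$ is drawn from a known, finitely supported distribution, where $A\subseteq V$ and $b\in\R^V$. The estimator sees $A$, $b$ and $f|_A$, and estimates $\ip bf$. (In their paper, $b$ is uniform on a target set.) A linear estimator outputs $\ip af$, where $a=a(A,b)$ is supported on $A$. Let $R$ and $R_{\rm lin}$ be the minimax mean squared errors over $|f|\le1$ of arbitrary and of linear estimators. The value of their semidefinite program is
\[
R_{\rm sdp}=\inf_{a}\ \max_{K\succeq0,\ K(x,x)=1\ \forall x}\ \E\big[(a-b)^\top K(a-b)\big].
\]

\begin{theorem}\label{thm:linear}
For every such distribution, $R\le R_{\rm lin}\le R_{\rm sdp}\le\frac\pi2R$.
\end{theorem}

{\bf Comparison with existing results for linear estimators:} \citet{chen2020} proved $R_{\rm sdp}\le\frac\pi2R_{\rm lin}$, found an instance with $R_{\rm lin}/R\approx1.004$, and conjectured that this ratio is bounded. Theorem~\ref{thm:linear} confirms the conjecture. It also shows that their estimator keeps its approximation factor $\pi/2$ against all estimators.

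The hitting criterion, on the other hand, does depend on the sample being a single path. A \emph{one-wave snowball sample} consists of a uniform seed $y$ and several independent referrals drawn from $Q(y,\cdot)$, where $Q$ is a symmetric transition matrix.

\begin{proposition}\label{prop:snowball}
For every $p\in(0,1)$ and integer $J\ge1$, there is a one-wave snowball sample on a finite set, with $\mu$ uniform, that has the following two properties. It meets each set of mass at least $p$ with probability at least $1/2$. Every estimator of $\mu(f)$ based on $J$ independent such samples has mean squared error at least $1/(30J)$ for some $|f|\le1$.
\end{proposition}

Thus $\mathcal O(\log(1/p))$ snowball samples may leave an error of order $1/\log(1/p)$. The same number of Markovian blocks with the same hitting property gives error $\mathcal O(p)$.

\section{Conclusion}

We have shown that hitting times of sets determine the sample complexity of mean estimation along any known finite irreducible Markov chain, up to a factor $\log(1/\epsilon)$ and constant factors in the accuracy. We have also shown that linear estimators are within a factor $\pi/2$ of optimal for every sampling process. Our results do not cover partially known chains or noisy observations. An interpretable criterion for branching samples also remains open, and by Proposition~\ref{prop:snowball} it must involve more than hitting probabilities at a constant level.

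\begin{thebibliography}{99}
\small
\bibitem[Aldous(1987)]{aldous1987} Aldous, D. (1987). On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. {\em Probability in the Engineering and Informational Sciences}, 1.

\bibitem[Aza\"is et~al.(2018)]{azais2018} Aza\"is, R., Delyon, B., and Portier, F. (2018). Integral estimation based on Markovian design. {\em Advances in Applied Probability}, 50.

\bibitem[Benjamini et~al.(1995)]{bpp1995} Benjamini, I., Pemantle, R., and Peres, Y. (1995). Martin capacity for Markov chains. {\em Annals of Probability}, 23.

\bibitem[Brown-Cohen(2021)]{browncohen2021} Brown-Cohen, J. (2021). Faster algorithms and constant lower bounds for the worst-case expected error. In {\em Proc. NeurIPS}.

\bibitem[Chen et~al.(2020)]{chen2020} Chen, J.~Y., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. In {\em Proc. NeurIPS}. arXiv:1911.03605.

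\bibitem[Chierichetti and Haddadan(2018)]{chierichetti2018} Chierichetti, F. and Haddadan, S. (2018). On the complexity of sampling vertices uniformly from a graph. In {\em Proc. ICALP}.

\bibitem[Even(2023)]{even2023} Even, M. (2023). Stochastic gradient descent under Markovian sampling schemes. In {\em Proc. ICML}.

\bibitem[Greenwood and Wefelmeyer(1995)]{greenwood1995} Greenwood, P.~E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. {\em Annals of Statistics}, 23.

\bibitem[Griffiths et~al.(2014)]{griffiths2014} Griffiths, S., Kang, R.~J., Oliveira, R.~I., and Patel, V. (2014). Tight inequalities among set hitting times in Markov chains. {\em Proceedings of the American Mathematical Society}, 142.

\bibitem[Halton(1962)]{halton1962} Halton, J.~H. (1962). Sequential Monte Carlo. {\em Proceedings of the Cambridge Philosophical Society}, 58.

\bibitem[Lee et~al.(2014)]{lee2014} Lee, J.~R., Oveis~Gharan, S., and Trevisan, L. (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. {\em Journal of the ACM}, 61.

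\bibitem[Levin and Peres(2017)]{levin2017} Levin, D.~A. and Peres, Y. (2017). {\em Markov Chains and Mixing Times}. American Mathematical Society, second edition.

\bibitem[Liu and Lee(2017)]{liu2017} Liu, Q. and Lee, J.~D. (2017). Black-box importance sampling. In {\em Proc. AISTATS}.

\bibitem[Louis et~al.(2012)]{louis2012} Louis, A., Raghavendra, P., Tetali, P., and Vempala, S. (2012). Many sparse cuts via higher eigenvalues. In {\em Proc. STOC}.

\bibitem[Lyons and Zheng(1988)]{lyons1988} Lyons, T.~J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. {\em Ast\'erisque}, 157--158.

\bibitem[Mossel et~al.(2006)]{mossel2006} Mossel, E., O'Donnell, R., Regev, O., Steif, J.~E., and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. {\em Israel Journal of Mathematics}, 154.

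\bibitem[Oates et~al.(2017)]{oates2017} Oates, C.~J., Girolami, M., and Chopin, N. (2017). Control functionals for Monte Carlo integration. {\em Journal of the Royal Statistical Society, Series B}, 79.

\bibitem[Oliveira(2012)]{oliveira2012} Oliveira, R.~I. (2012). Mixing and hitting times for finite Markov chains. {\em Electronic Journal of Probability}, 17.

\bibitem[Paulin(2015)]{paulin2015} Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. {\em Electronic Journal of Probability}, 20.

\bibitem[Peres and Sousi(2015)]{peres2015} Peres, Y. and Sousi, P. (2015). Mixing times are hitting times of large sets. {\em Journal of Theoretical Probability}, 28.

\bibitem[Pisier and Xu(1988)]{pisier1988} Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series. {\em Probability Theory and Related Fields}, 77.

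\bibitem[Rietz(1974)]{rietz1974} Rietz, R.~E. (1974). A proof of the Grothendieck inequality. {\em Israel Journal of Mathematics}, 19.

\bibitem[Roch and Rohe(2018)]{roch2018} Roch, S. and Rohe, K. (2018). Generalized least squares can overcome the critical threshold in respondent-driven sampling. {\em Proceedings of the National Academy of Sciences}, 115.

\bibitem[Sun and Wei(2025)]{sun2025} Sun, Z. and Wei, E. (2025). Improved lower bounds for first-order stochastic non-convex optimization under Markov sampling. In {\em Proc. ICML}.

\bibitem[Vitale(1996)]{vitale1996} Vitale, R.~A. (1996). The Wills functional and Gaussian processes. {\em Annals of Probability}, 24.

\bibitem[Xu et~al.(2020)]{xu2020} Xu, T., Wang, Z., and Liang, Y. (2020). Improving sample complexity bounds for (natural) actor-critic algorithms. In {\em Proc. NeurIPS}.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

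\medskip
\noindent We use the minimax theorem in the following form. If a continuous function on a product of two finite-dimensional convex sets is convex in the minimized variable and concave in the maximized variable, and one of the sets is compact, then the infimum and the supremum can be exchanged.

\section{Supporting Lemmas for Proposition~\ref{prop:split}}

Fix $p$ and a block as in Proposition~\ref{prop:split}. Write $L=\log(1/p)\ge\log4$ and $h=h_2(p)\ge1$. If $\mu(S)\ge p$, then Jensen's and Bernoulli's inequalities give $\capa(S)=\E\gamma^{\tau_S-1}\ge\gamma^h\ge1/2$. Hence
\begin{equation}\label{eq:hit}
\mu(S)\ge p\quad\Longrightarrow\quad\capa(S)\ge1/2 .
\end{equation}
The first lemma extends \eqref{eq:hit} to smaller sets, once an exceptional set is removed.

\begin{lemma}\label{lem:exceptional}
There is a set $E$ with $\mu(E)<p$ such that every $S\subseteq V\setminus E$ with $\mu(S)<p$ satisfies $\capa(S)\ge\mu(S)/(4p)$. Consequently,
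\begin{equation}\label{eq:caplower}
\capa(S)\ge\frac{\mu(S)}{4(p+\mu(S))}\qquad\text{for all }S\subseteq V\setminus E .
\end{equation}
\end{lemma}
\begin{proof}
Choose $E$ maximal under inclusion among the sets with $\mu(E)<p$ and $\capa(E)\le\mu(E)/(4p)$. The empty set is one such set. Suppose that $S\subseteq V\setminus E$ has $\mu(S)<p$ and $\capa(S)<\mu(S)/(4p)$. Then $S\ne\emptyset$, and the union bound gives $\capa(E\cup S)\le\mu(E\cup S)/(4p)<1/2$. By \eqref{eq:hit}, $\mu(E\cup S)<p$, which contradicts maximality. Inequality \eqref{eq:caplower} follows from the first claim when $\mu(S)<p$, and from \eqref{eq:hit} otherwise.
\end{proof}

\begin{lemma}\label{lem:martin}
Every $S$ with $\mu(S)\ge p$ supports a probability distribution $\nu$ with $\E[\nu(\xi)^2]\le4$.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of the first state of $S$ visited by the block, given that there is one. By the strong Markov property, $n(z)=\capa(S)\sum_y\nu(y)G(y,z)$ for $z\in S$. Splitting pairs of visits by their order gives $\E[N(y)N(z)]\le n(y)G(y,z)+n(z)G(z,y)$. Therefore
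\[
\E[\nu(\xi)^2]\le2\sum_{z\in S}\frac{\nu(z)}{n(z)}\sum_y\nu(y)G(y,z)=\frac2{\capa(S)}\le4 .\qedhere
\]
\end{proof}

Next, fix $\phi:V\to\R^m$ and define
\begin{equation}\label{eq:ZF}
Z=\sum_{t=0}^\zeta\phi(Y_t),\qquad F(x)=\E[\xi(x)Z]\in\R^m .
\end{equation}
Let $Y^*_t=Y_{\zeta-t}$ for $0\le t\le\zeta$ be the reversed block. After time $\zeta$, both $Y$ and $Y^*$ stay at a cemetery state outside $V$.

\begin{lemma}\label{lem:fb}
Consider the martingales $M_t=\E[Z\mid Y_0,\dots,Y_t]$ and $M^*_t=\E[Z\mid Y^*_0,\dots,Y^*_t]$. Both equal $Z$ for $t>\zeta$, and almost surely
\[
F(Y_t)=M_t+M^*_{\zeta-t}-Z\qquad\text{for all }0\le t\le\zeta .
\]
\end{lemma}
\begin{proof}
Put $G^*(y,z)=n(z)G(z,y)/n(y)$. In $\E[N(y)Z]=\E\sum_{s,t\le\zeta}\one\{Y_t=y\}\phi(Y_s)$, sum over $s\ge t$ and over $s\le t$, and subtract the diagonal. Dividing by $n(y)$ gives
\begin{equation}\label{eq:F}
F=G\phi+G^*\phi-\phi .
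\end{equation}
Consider the killed Markov chain with initial distribution $(1-\gamma)n$, transition probabilities $\gamma n(z)P(z,y)/n(y)$ from $y$ to $z$, and killing probability $\alpha(y)/n(y)$ at $y$. These probabilities sum to one because $n=\alpha+\gamma nP$. The factors $n(\cdot)$ telescope along a path, so this chain gives the complete path $(y_t,\dots,y_0)$ probability $(1-\gamma)\gamma^t\alpha(y_0)\prod_{s=1}^tP(y_{s-1},y_s)$. It therefore has the law of $Y^*$. Its Green function is $G^*$. The Markov property of $Y$ and of $Y^*$ now gives, for $t\le\zeta$,
\[
M_t=\sum_{s<t}\phi(Y_s)+G\phi(Y_t),\qquad M^*_{\zeta-t}=\sum_{t<s\le\zeta}\phi(Y_s)+G^*\phi(Y_t).
\]
Adding these and using \eqref{eq:F} proves the identity. For $t>\zeta$, the whole block is known, so $M_t=M_t^*=Z$.
\end{proof}

For a finite nonempty set $A\subset\R^m$ and a standard Gaussian vector $g$, define
\[
\omega(A)=\Big(\E_g\max_{a,a'\in A}\ip g{a-a'}^2\Big)^{1/2}.
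\]
This quantity is monotone in $A$ and invariant under translation. It is at least the diameter of $A$, and $\omega(A+A')\le\omega(A)+\omega(A')$. Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I_m)$.

\begin{lemma}\label{lem:width}
(a) Let $(W_t)_{t\ge0}$ be an $\R^m$-valued martingale that is almost surely eventually constant, and let $v(W)=\sum_{t\ge1}\E|W_t-W_{t-1}|^2$. For each $\eta>0$, the time axis can be cut into intervals $I$ with $\omega(\{W_t:t\in I\})\le\eta$, using at most $16v(W)/\eta^2$ cuts in expectation.

(b) If $\omega(A)\le\sigma$, then $\int\max_{a\in A}\varphi_\sigma(y-a)\,dy\le5$.
\end{lemma}
\begin{proof}
(a) Let $s_0=0$, and let $s_{i+1}$ be the first $t>s_i$ with $\omega(\{W_{s_i},\dots,W_t\})>\eta$, or $\infty$ if there is none. These are stopping times, and the nonempty intervals $[s_i,s_{i+1})$ have the required property. Apply Doob's $L^2$ inequality, for each fixed $g$, to the martingale $\ip g{W_{t\wedge s_{i+1}}-W_{t\wedge s_i}}$. This gives
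\[
\eta^2\,\Pb(s_{i+1}<\infty)\le4\,\E_g\E\sup_t\ip g{W_{t\wedge s_{i+1}}-W_{t\wedge s_i}}^2\le16\,\E\sum_{s_i<t\le s_{i+1}}|W_t-W_{t-1}|^2 .
\]
Summing over $i\ge0$ proves (a).

(b) After translating and scaling, we may assume $0\in A$ and $\sigma=1$. The function $\psi(g)=\max_{a\in A}\ip ga$ is then $1$-Lipschitz, with $\E\psi(g)\le1$. The integral equals $\E\exp(\max_a(\ip ga-|a|^2/2))$, which is at most $\E e^{\psi(g)}$. By Gaussian concentration, $\E e^{\psi(g)}\le e^{\E\psi(g)+1/2}\le e^{3/2}<5$.
\end{proof}

The next lemma is the core of the argument. It says that, in the embedding $F$, a typical state has a set of mass $p$ close to it.

\begin{lemma}\label{lem:radius}
Let $Z,F$ be as in \eqref{eq:ZF}, let $E$ be as in Lemma~\ref{lem:exceptional}, and define
\[
\rho(x)=\min\big\{r\ge0:\mu\{y:|F(y)-F(x)|\le r\}\ge p\big\}.
\]
Then $\sum_{x\notin E}\mu(x)\rho(x)^2\le C_0\,pL\,\E|Z|^2$.
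\end{lemma}
\begin{proof}
If $Z=0$ almost surely, then $\rho=0$. Otherwise, scale so that $\E|Z|^2=1$. Then $v(M)\le1$ and $v(M^*)\le1$. By the triangle inequality,
\begin{equation}\label{eq:lip}
|\rho(x)-\rho(y)|\le|F(x)-F(y)| .
\end{equation}

{\bf Step 1: Large and small radii.} Let $F_{\max}=\max_{t\le\zeta}|F(Y_t)|$. Lemma~\ref{lem:fb} and Doob's inequality give $\E F_{\max}^2\le(2+2+1)^2=25$. Hence $\capa\{|F|>8\}\le25/64$, and \eqref{eq:hit} gives $\mu\{|F|>8\}<p$. It follows that $\mu\{|F|\le8\}\ge p$, so $\rho\le|F|+8$. In particular, $\rho(x)>16$ implies $|F(x)|>8$ and $\rho(x)\le2|F(x)|$. By Lemma~\ref{lem:exceptional},
\[
\sum_{x\notin E:\,\rho(x)>16}\mu(x)\rho(x)^2\le4\int_0^\infty\mu\{x\notin E:|F(x)|>8,\ |F(x)|^2>s\}\,ds\le16p\int_0^\infty\Pb(F_{\max}^2>s)\,ds\le400p .
\]
The states with $\rho\le\sqrt p$ contribute at most $p$. Every other state outside $E$ lies in one of the sets
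\[
D_\delta=\{x\notin E:\delta<\rho(x)\le2\delta\},\qquad\delta\in\Delta=\{8,4,2,1,\tfrac12,\dots\}\cap(\sqrt p/2,\infty).
\]
Note that $|\Delta|\le5+L\le5L$ and $\sum_{\delta\in\Delta}\delta^2\le86$.

{\bf Step 2: Cutting the block at scale $\delta$.} Let $U_\delta=\{x\in V:\delta/2<\rho(x)\le4\delta\}$, and define the martingale transforms
\[
M^\delta_t=\sum_{s=1}^t\one\{Y_{s-1}\in U_\delta\}(M_s-M_{s-1}),\qquad
M^{*\delta}_t=\sum_{s=1}^t\one\{Y^*_{s-1}\in U_\delta\}(M^*_s-M^*_{s-1}).
\]
Put $v_\delta=v(M^\delta)+v(M^{*\delta})$. Each state lies in at most three of the sets $U_\delta$, so $\sum_{\delta\in\Delta}v_\delta\le6$.

Fix $\delta\in\Delta$ and let $\sigma=\delta/\sqrt{8L}$. Apply Lemma~\ref{lem:width}(a) to $M$ and $M^*$ with $\eta=\delta/4$, and to $M^\delta$ and $M^{*\delta}$ with $\eta=\sigma/2$. Restrict the four partitions to $\{0,\dots,\zeta\}$, and reflect the two backward ones by $t\mapsto\zeta-t$. Their common refinement has $J_\delta$ intervals, where
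\begin{equation}\label{eq:J}
\E J_\delta\le1+\frac{512}{\delta^2}+\frac{512Lv_\delta}{\delta^2}.
\end{equation}
Let $I$ be an interval of this refinement during which the block visits $D_\delta$. By Lemma~\ref{lem:fb}, the set $\{F(Y_t):t\in I\}$ has diameter at most $\delta/2$. By \eqref{eq:lip}, $Y_t\in U_\delta$ for every $t\in I$. Hence $M_t-M^\delta_t$ and $M^*_{\zeta-t}-M^{*\delta}_{\zeta-t}$ are constant on $I$. A second use of Lemma~\ref{lem:fb} gives
\begin{equation}\label{eq:piece}
\omega(\{F(Y_t):t\in I\})\le\sigma/2+\sigma/2=\sigma .
\end{equation}

{\bf Step 3: Test sets.} For $y\in\R^m$ and $s>0$, let $S_{y,s}=\{x\in D_\delta:\varphi_\sigma(y-F(x))>s\}$. By \eqref{eq:piece} and Lemma~\ref{lem:width}(b),
\begin{equation}\label{eq:capupper}
\iint\capa(S_{y,s})\,ds\,dy=\E\int\max_{t:\,Y_t\in D_\delta}\varphi_\sigma(y-F(Y_t))\,dy\le5\,\E J_\delta ,
\end{equation}
where an empty maximum is zero.

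For each $x\in D_\delta$, the measure $\one\{x\in S_{y,s}\}\,ds\,dy$ has total mass one. Using $\min(a,b)\le\sqrt{ab}$, we obtain
\begin{align*}
\iint\one\{x\in S_{y,s}\}\,\mu(S_{y,s})\,ds\,dy
&=\sum_{x'\in D_\delta}\mu(x')\int\min\big\{\varphi_\sigma(y-F(x)),\varphi_\sigma(y-F(x'))\big\}\,dy\\
&\le\sum_{x'}\mu(x')\exp\Big(-\frac{|F(x)-F(x')|^2}{8\sigma^2}\Big)\overset{(i)}{\le}p+e^{-L}=2p .
\end{align*}
In $(i)$ we used $\rho(x)>\delta$, which means that the states within distance $\delta$ of $F(x)$ have mass less than $p$. Now \eqref{eq:caplower} and Jensen's inequality give
\begin{equation}\label{eq:capint}
\iint\capa(S_{y,s})\,ds\,dy\ge\frac14\sum_{x\in D_\delta}\mu(x)\iint\frac{\one\{x\in S_{y,s}\}}{p+\mu(S_{y,s})}\,ds\,dy\ge\frac{\mu(D_\delta)}{12p}.
\end{equation}

{\bf Step 4: Summing over scales.} By \eqref{eq:capupper} and \eqref{eq:capint}, $\mu(D_\delta)\le60p\,\E J_\delta$. With \eqref{eq:J}, this yields
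\[
\sum_{\delta\in\Delta}\sum_{x\in D_\delta}\mu(x)\rho(x)^2\le240p\sum_{\delta\in\Delta}\big(\delta^2+512+512Lv_\delta\big)\le240p\,(86+512\cdot11L).
\]
Adding the contributions from Step 1 proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:split}}

Take $E$ from Lemma~\ref{lem:exceptional}, and let $V_0=\{x\notin E:\mu(x)>0\}$. Let $\mathcal L$ be the set of stochastic matrices on $V$ that satisfy \eqref{eq:split1}. It is convex and compact, and it is nonempty by Lemma~\ref{lem:martin}. Let $\mathcal K$ be the convex compact set of positive semidefinite matrices $K$ on $V_0$ with $\sum_x\mu(x)K(x,x)\le1$. Define
\[
\Phi(\Lambda,K)=\sum_{x,y\in V_0}\mu(x)\mu(y)K(x,y)\,\E\big[(\xi-\Lambda\xi)(x)\,(\xi-\Lambda\xi)(y)\big].
\]
This function is convex in $\Lambda$ and linear in $K$. Taking $K$ of rank one shows that \eqref{eq:split2} holds if $\max_K\Phi(\Lambda,K)\le C_0pL$. By the minimax theorem, it suffices to prove $\min_{\Lambda\in\mathcal L}\Phi(\Lambda,K)\le C_0pL$ for each fixed $K\in\mathcal K$.

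Write $K(x,y)=\ip{f(x)}{f(y)}$ with $f:V_0\to\R^m$, and extend $f$ by zero, so that $\mu(|f|^2)\le1$. Then $\Phi(\Lambda,K)=\E|Z_\Lambda|^2$, where $Z_\Lambda=\mu((\xi-\Lambda\xi)f)$. Let $\Lambda$ be a minimizer and put $Z=Z_\Lambda$. Since $Z$ is a linear function of the visit counts $N(y)$, it has the form \eqref{eq:ZF}. Let $F$ and $\rho$ be the corresponding functions.

For each $x$, the set $\{y:|F(y)-F(x)|\le\rho(x)\}$ has mass at least $p$. Let $\Lambda'(x,\cdot)$ be the distribution on this set given by Lemma~\ref{lem:martin}. Then $\Lambda'\in\mathcal L$ and $|F(x)-(\Lambda'F)(x)|\le\rho(x)$. Hence
\[
\E|Z|^2\overset{(i)}{\le}\E\ip Z{Z_{\Lambda'}}=\sum_{x\in V_0}\mu(x)\ip{F(x)-(\Lambda'F)(x)}{f(x)}\le\Big(\sum_{x\in V_0}\mu(x)\rho(x)^2\Big)^{1/2}\overset{(ii)}{\le}\big(C_0pL\,\E|Z|^2\big)^{1/2}.
\]
Here $(i)$ is the first-order optimality condition at $\Lambda$, and $(ii)$ is Lemma~\ref{lem:radius}. Thus $\E|Z|^2\le C_0pL$. \qed

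\section{Proof of Theorem~\ref{thm:l2}}\label{app:l2}

Theorem~\ref{thm:l2} follows by taking $p=3\epsilon^2$ in part (a) and $p=\epsilon^2/10$ in part (b) below.

\begin{theorem}[Detailed version of Theorem~\ref{thm:l2}]\label{thm:l2full}
Let Assumption~\ref{ass} hold.

(a) If $p\in(0,1]$ and $T\le h_2(p)/2$, then $R_2(T)\ge p/2$.

(b) Let $p\in(0,1/4]$ and $L=\log(1/p)$. Set $J=\lceil L\rceil+2$, $B_1=\lceil12C_0L\rceil$, $B_2=\dots=B_J=12$, and $B=\sum_jB_j=\mathcal O(L)$. If $T\ge4Bh_2(p)$, then Algorithm~\ref{alg} satisfies $\E_x(\hat\theta-\mu(f))^2\le10p\,\mu(f^2)$ for every $x$ and $f$.
\end{theorem}
\begin{proof}
(a) For nonempty $S$, the Markov property gives
\begin{equation}\label{eq:markov}
\E_x\tau_S\le T+\Pb_x(\tau_S>T)\,H(S).
\end{equation}
So if $T\le H(S)/2$, some $x$ has $\Pb_x(\tau_S>T)\ge1/2$. On the event $\{\tau_S>T\}$, the two functions $\pm\kappa\one_S$ produce the same observations. Their means are $\pm\kappa\mu(S)$, so every estimator satisfies
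\begin{equation}\label{eq:twopoint}
\max_{f=\pm\kappa\one_S}\E_x(\hat\theta-\mu(f))^2\ge\kappa^2\mu(S)^2\,\Pb_x(\tau_S>T).
\end{equation}
Choose $S$ attaining $h_2(p)$ and $\kappa=\mu(S)^{-1/2}$ to obtain (a).

(b) By homogeneity, assume $\mu(f^2)\le1$. We first ignore the budget $T$. For any $\chi,\xi,\ell$, we have $\chi\xi=1-\chi(1-\ell)+\chi(\xi-\ell)-(1-\chi)$. Multiply this identity by $r_j$ and average over the blocks of stage $j$. The first two terms become $r_j-r_{j+1}$, which telescopes over $j$. Therefore
\begin{equation}\label{eq:telescope}
\mu(wf)-\mu(f)=-\mu(r_{J+1}f)+\sum_{j=1}^Je_j-\sum_{j=1}^Je_j',
\end{equation}
where
\[
e_j=\frac1{B_j}\sum_{i=1}^{B_j}\mu\big((\xi_{j,i}-\ell_{j,i})\chi_{j,i}r_jf\big),\qquad
e_j'=\frac1{B_j}\sum_{i=1}^{B_j}\mu\big((1-\chi_{j,i})r_jf\big).
\]

Condition on all blocks before block $(j,i)$ and on its first state. Then $r_j$ and $\chi_{j,i}$ are fixed, and Proposition~\ref{prop:split} applies to the block. Both $\xi_{j,i}(x)$ and $\ell_{j,i}(x)$ have conditional mean one, the latter because the smoothing matrix is stochastic. Hence the summands of $e_j$ are martingale differences, and so are the summands of $r_{j+1}(x)$.

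Let $a_j=\max_x\E r_j(x)^2$. By \eqref{eq:split1}, the conditional variance of $\ell_{j,i}(x)$ is at most $3$, so $a_{j+1}\le3a_j/B_j$. Thus
\[
a_1=1,\qquad a_j\le\frac{4^{-(j-1)}}{C_0L}\le4^{-(j-1)}\quad(j\ge2).
\]
Write $\|\cdot\|$ for the $L^2$ norm of a random variable. By \eqref{eq:split2}, $\|e_j\|^2\le C_0pLa_j/B_j$, so
\[
\sum_j\|e_j\|\le\sqrt{p/12}\,\sum_{j\ge1}2^{-(j-1)}\le0.6\sqrt p .
\]
Since $\mu(1-\chi_{j,i})<p$, the Cauchy--Schwarz inequality gives $\|e_j'\|\le\sqrt{pa_j}$, and hence $\sum_j\|e_j'\|\le2\sqrt p$. Finally, $\|\mu(r_{J+1}f)\|\le\sqrt{a_{J+1}}\le2^{-J}\le\sqrt p/4$. Substituting these bounds into \eqref{eq:telescope} gives $\|\mu(wf)-\mu(f)\|^2\le9p$.

It remains to account for the budget. Each sample ends its block independently with probability $1/(2h_2(p))$. The number of blocks completed within $T$ samples is thus binomial with mean at least $2B$. By the Chernoff bound, it is less than $B$ with probability at most $e^{-B/4}\le p$. On that event the output is $0$ and the squared error is $\mu(f)^2\le1$. The total risk is at most $10p$.
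\end{proof}

\section{Supporting Lemmas for Theorems~\ref{thm:bounded} and~\ref{thm:linear}}

The first lemma turns a Gaussian prior into a bounded one. Recall that the conditional variance $\Var(\ip bg\mid g|_A)$ of a centered Gaussian vector $g$ is not random. It equals the minimum of $\E\ip{a-b}g^2$ over vectors $a$ supported on $A$.

\begin{lemma}\label{lem:sign}
Let $(g(x))_{x\in V}$ be a centered Gaussian vector with unit variances, and let $f=\operatorname{sign}(g)$. For every $A\subseteq V$, every $b\in\R^V$, and every possibly randomized function $\hat\theta$ of $f|_A$,
\[
\E\big(\hat\theta-\ip bf\big)^2\ge\frac2\pi\Var\big(\ip bg\,\big|\,g|_A\big).
\]
\end{lemma}
\begin{proof}
We may assume $\E\hat\theta^2<\infty$. Let $W=\ip bg-\E[\ip bg\mid g|_A]$ and $v=\E W^2$. The variable $W$ is centered and independent of $g|_A$, so $\E[\hat\theta W]=0$. It is jointly Gaussian with $g(x)$, so $\E[W\mid g(x)]=\E[Wg(x)]\,g(x)$. This gives $\E[Wf(x)]=\sqrt{2/\pi}\,\E[Wg(x)]$. Therefore
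\[
\E\big[(\ip bf-\hat\theta)W\big]=\sqrt{2/\pi}\;\E[\ip bgW]=\sqrt{2/\pi}\;v .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The second lemma shows that sets with large hitting times are all hard to hit from one common initial distribution.

\begin{lemma}\label{lem:start}
If $H(S)>2h_2(1/2)$ and $T\le H(S)/4$ is an integer, then $\sum_y\mu(y)\Pb_y(\tau_S>T)\ge1/8$.
\end{lemma}
\begin{proof}
The claim is trivial for $S=\emptyset$. Otherwise, let $A=\{y:\E_y\tau_S\le H(S)/2\}$. If $\mu(A)\ge1/2$, the strong Markov property at $\tau_A$ gives $H(S)\le h_2(1/2)+H(S)/2<H(S)$, which is impossible. So $\mu(V\setminus A)>1/2$. For $y\notin A$, inequality \eqref{eq:markov} gives $\Pb_y(\tau_S>T)\ge1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}

\begin{theorem}[Detailed version of Theorem~\ref{thm:bounded}]\label{thm:boundedfull}
Let Assumption~\ref{ass} hold.

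(a) For every $T\ge1$, $R_\infty(T)\ge u(4T)/13$.

(b) If $t\ge1$, $p\in(0,1/12]$ and $u(t)\le p$, then for $T\ge Ct\log(1/p)$ a linear estimator has risk at most $60p$ over $|f|\le1$.
\end{theorem}

If $4T<h_\infty(13\epsilon^2)$, part (a) gives $R_\infty(T)>\epsilon^2$. Part (b) with $p=\epsilon^2/60$ and $t=h_\infty(p)$ gives the upper bound. So Theorem~\ref{thm:bounded} follows.

\begin{proof}
(a) If $h_2(1/2)\ge2T$, then \eqref{eq:markov} and \eqref{eq:twopoint} with $\kappa=1$ give $R_\infty(T)\ge1/8$. This suffices because $u\le1$. Otherwise, Lemma~\ref{lem:start} applies to every $S\in\mathcal S_{4T}$. Draw $X_1$ from $\mu$, and let $A=\{X_1,\dots,X_T\}$. Then $\Pb(A\cap S=\emptyset)\ge1/8$ for all $S\in\mathcal S_{4T}$.

Let $\beta$ attain $u(4T)$, and write $q=q_\beta$. With independent standard Gaussians $(z_S)_{S\in\mathcal S_{4T}}$, define
\[
g(x)=\frac1{\sqrt{q(x)}}\sum_{S\ni x}\sqrt{\beta(S)}\,z_S\qquad\text{if }q(x)>0 .
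\]
If $q(x)=0$, let $g(x)$ be a further independent standard Gaussian. Each $g(x)$ has unit variance. The coefficient of $z_S$ in $\mu(g)$ is $\sqrt{\beta(S)}\,c_S$, where $c_S=\sum_{x\in S,\,q(x)>0}\mu(x)/\sqrt{q(x)}$. If $S\cap A=\emptyset$, then $g|_A$ does not involve $z_S$. Hence
\[
\E\Var\big(\mu(g)\,\big|\,g|_A\big)\ge\sum_S\Pb(A\cap S=\emptyset)\,\beta(S)c_S^2\ge\frac18\Big(\sum_S\beta(S)c_S\Big)^2=\frac{u(4T)}8 .
\]
Draw $f=\operatorname{sign}(g)$ independently of the trajectory, and apply Lemma~\ref{lem:sign} conditionally on the trajectory. Every estimator has average risk at least $u(4T)/(4\pi)\ge u(4T)/13$.

(b) In this part, sums run over the support of $\mu$. For a probability vector $v\ge\mu/2$ on this support and a distribution $\beta$ on $\mathcal S_t$, let $\Psi(v,\beta)=\sum_xq_\beta(x)\mu(x)^2/v(x)$. This function is convex in $v$ and linear in $\beta$. Given $\beta$, put $s=\mu(\sqrt{q_\beta})$. If $s=0$, then $\Psi(\cdot,\beta)=0$. If $s>0$, the choice $v=\mu/2+\mu\sqrt{q_\beta}/(2s)$ gives $\Psi(v,\beta)\le2s^2\le2p$. By the minimax theorem, there is one $v$ for which the measure $\nu=\mu^2/v$ satisfies
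\[
\nu(S)\le2p\qquad\text{for all }S\in\mathcal S_t .
\]
Its total mass $\kappa=\nu(V)$ is at least $1$ by the Cauchy--Schwarz inequality, and at most $2$ because $v\ge\mu/2$. Let $\bar\nu=\nu/\kappa$. Every $S$ with $\bar\nu(S)\ge3p$ lies outside $\mathcal S_t$, so $H(S)\le t$.

For $|f|\le1$, define $\tilde f=\kappa fv/\mu$ on the support of $\mu$, and $\tilde f=0$ elsewhere. Its values at visited states are observable. Moreover, $\bar\nu(\tilde f)=\mu(f)$ and $\bar\nu(\tilde f^2)=\kappa\sum_xv(x)f(x)^2\le2$. Apply Theorem~\ref{thm:l2full}(b) with target $\bar\nu$, function $\tilde f$ and parameter $3p$. The resulting risk is at most $60p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

The first inequality is immediate. The risk of a linear estimator is convex in $f$, so it is maximized at a sign vector $f$. The matrix $K=ff^\top$ is then feasible, which gives $R_{\rm lin}\le R_{\rm sdp}$.

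The objective of $R_{\rm sdp}$ is convex in the weights and linear in $K$, and the feasible set of $K$ is compact. By the minimax theorem,
\[
R_{\rm sdp}=\sup_K\ \E_{(A,b)}\ \min_{\operatorname{supp}a\subseteq A}(a-b)^\top K(a-b)=\sup_K\ \E_{(A,b)}\Var\big(\ip bg\,\big|\,g|_A\big),\qquad g\sim\mathcal N(0,K).
\]
For each feasible $K$, draw $f=\operatorname{sign}(g)$ independently of $(A,b)$. By Lemma~\ref{lem:sign}, the average risk of every estimator is at least $2/\pi$ times the last expectation. Taking the supremum over $K$ gives $R\ge\frac2\pi R_{\rm sdp}$. \qed

\section{Proof of Corollary~\ref{cor:spectral}}

We use two known facts about lazy reversible chains with stationary distribution $\mu$. The first is $c\,\tmix\le h_2(1/4)\le C\,\tmix$ \citep[Theorem 1.1]{peres2015}. The second is $t_1\le C\,\tmix$ \citep[Chapter 12]{levin2017}. Let $(\psi_i)$ be an orthonormal eigenbasis of $P$ in $L^2(\mu)$. Laziness gives $\lambda_i\ge0$.

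{\bf Upper bound.} Let $\mu(S)\ge\epsilon^2/10\ge1/(20k)$ and $f=\one_S/\mu(S)$. The kernel
\[
D(x,y)=\sum_{i\ge1}(t_i-t_k)_+\psi_i(x)\psi_i(y)
\]
is positive semidefinite. By transitivity its diagonal is constant, and hence equals $\Sigma_k-kt_k$. This number therefore bounds all its entries. Since $\mu(|f|)=1$ and $\mu(f^2)\le20k$,
\[
\sum_{i\ge1}t_i\,\mu(f\psi_i)^2\le t_k\,\mu(f^2)+(\Sigma_k-kt_k)\le20\Sigma_k .
\]
For the stationary chain, the average of $f$ over $T$ samples has mean one and variance at most $\frac2T\sum_{i\ge1}t_i\mu(f\psi_i)^2\le40\Sigma_k/T$. By Chebyshev's inequality, $S$ is missed with probability less than $1/8$ once $T>320\Sigma_k$. Lemma~\ref{lem:start} then gives $H(S)\le2h_2(1/2)+C\Sigma_k$. Thus $h_2(\epsilon^2/10)\le C(\tmix+\Sigma_k)$, and Theorem~\ref{thm:l2} applies.

{\bf Lower bound.} Let $p=14\epsilon^2\le1/4$ and $h=h_2(p)$. The two facts above give $h\ge c\,\tmix$ and $t_1\le Ch$. Let $S$ attain $h$. Its image under a uniformly random automorphism of $P$ contains each state with probability $\mu(S)$. Hence $u(t)\ge p$ for all $t<h$, and Theorem~\ref{thm:bounded} gives $T_\infty(\epsilon)\ge h/4$. It remains to show that $\Sigma_k\le Ch\log k$.

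Apply Proposition~\ref{prop:split} to a block with initial distribution $\mu$. The law of this block is invariant under automorphisms, so every image of $(E,\Lambda)$ under an automorphism also satisfies \eqref{eq:split1} and \eqref{eq:split2}. Average the identity $\one_{V\setminus E}\,\xi=\one_{V\setminus E}(\xi-\Lambda\xi)+\one_{V\setminus E}\Lambda\xi$ over these images. By convexity, we obtain $(1-\mu(E))\xi=\xi'+\xi''$, where
\[
\E\,\mu(\xi'f)^2\le C_0p\log(1/p)\,\mu(f^2)\quad\text{for all }f,\qquad\E\,\xi''(x)^2\le4\quad\text{for all }x .
\]
Use Bessel's inequality for $\xi''$, together with $pk\le14$ and $1/p\le k$. This gives
\[
\frac9{16}\sum_{i=1}^k\E\,\mu(\xi\psi_i)^2\le2kC_0p\log(1/p)+8\le C\log k .
\]
On the other hand, $n=\mu/(1-\gamma)$, so $\mu(\xi\psi_i)=(1-\gamma)\sum_{t\le\zeta}\psi_i(Y_t)$. Expanding the square yields
\[
\E\,\mu(\xi\psi_i)^2=(1-\gamma)\frac{1+\gamma\lambda_i}{1-\gamma\lambda_i}\ge\frac{t_i}{t_i+2h}\ge\frac{c\,t_i}h .
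\]
Summing over $i\le k$ gives $\Sigma_k\le Ch\log k$. \qed

\section{Proof of Proposition~\ref{prop:snowball}}

Let $V=\{-1,1\}^d$, and let $Q$ flip each coordinate independently with probability $1/4$. Each seed makes $\lceil6/p^2\rceil$ referrals. The dimension $d$ is chosen below.

{\bf Hitting.} For uniform $y$ and $x\sim Q(y,\cdot)$, the two-function reverse hypercontractive inequality \citep{mossel2006}, with both exponents $1/2$, states that $\Pb(y\in U,\,x\in S)\ge\mu(U)^2\mu(S)^2$ for all $U,S\subseteq V$. Let $\mu(S)\ge p$ and $U=\{y:Q(y,S)<p^2/4\}$. Then $\mu(U)^2p^2\le\mu(U)p^2/4$, so $\mu(U)\le1/4$. The sample therefore misses $S$ with probability at most $1/4+e^{-3/2}<1/2$.

{\bf Estimation.} Let $z_0$, the coordinates of $z\in\R^d$, and $(z'_x)_{x\in V}$ be independent standard Gaussians. Put
\[
g(x)=\frac1{\sqrt3}\Big(z_0+\frac{\ip zx}{\sqrt d}+z'_x\Big).
\]
Let $A$ be the union of the $J$ samples, and let $d\to\infty$. The sampled points are distinct with probability tending to one. Their inner products, divided by $d$, converge in probability to $1/2$ for a seed and its referral, to $1/4$ for two referrals of one seed, and to $0$ for points from different samples. So the covariance matrix of $\sqrt3\,(\mu(g),g|_A)$ converges in probability to that of the following model. The target is $z_0$, seed $j$ shows $z_0+s_j+e_j$, and its $i$th referral shows $z_0+s_j/2+e_{j,i}$. Here all variables are independent centered Gaussians, the $e_{j,i}$ have variance $7/4$, and the others have variance $1$.

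In this model, a linear estimator with weight $a_j$ on seed $j$ and total weight $b_j$ on its referrals has mean squared error at least
\[
\Big(1-\sum_j(a_j+b_j)\Big)^2+\sum_j\Big(a_j+\frac{b_j}2\Big)^2+\sum_ja_j^2\ge\frac1{1+5J}\ge\frac1{6J}.
\]
The first inequality is Cauchy--Schwarz, using $a_j+b_j=2(a_j+b_j/2)-a_j$. The limiting covariance matrix of the observations is nonsingular, so the conditional variance is continuous at the limit. Hence $\liminf_{d\to\infty}\E\Var(\mu(g)\mid g|_A)\ge1/(18J)$. Since $2/(18\pi)>1/30$, Lemma~\ref{lem:sign} gives the claim for all sufficiently large $d$. \qed

\end{document}
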